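\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Tightness Threshold of the Semidefinite Relaxation\\ for Location Estimation on Random Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
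\"Ozye\c{s}il, Singer and Basri estimate $n$ locations in $\R^d$ from noisy unsigned pairwise lines by a semidefinite relaxation (SDR) of a least squares problem with repulsion constraints. They observed that the SDR is tight (returns a rank-$1$ matrix) at low noise, and asked when this happens. We answer this question, at every noise level, for random formations. The locations are i.i.d.\ standard Gaussian in a fixed dimension $d\ge2$, the measurement graph is Erd\H{o}s--R\'enyi with $np\ge n^{1/(2d)+\delta}$, and the lines carry Gaussian noise of size $\sigma$ and no outliers. The SDR is then tight with probability
\[
\exp\big(-c\,(\sigma/\sigma_*)^{4d/(d+2)}\big)+o(1),\qquad \sigma_*=n^{-(d+2)/(4d)}(np)^{-1/d},
\]
where $c>0$ is an affine function of $p$ given by explicit integrals. For the complete graph in $\R^3$, $\sigma_*=n^{-3/4}$. The threshold is coarse, and it comes from a birthday problem: tightness is lost when about $\sqrt n$ constraints are active, so that two of them meet at a vertex.

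We also show how to avoid this loss. In the same model, if the $m$ repulsion constraints share a total slack of $qm$, where $1/n\le q\le1/4$, the relaxation is tight and stable with high probability whenever $\sigma^2\le c'q^{1+2/d}/\log n$.
\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_n\in\R^d$ be unknown locations. For each edge $ij$ of a graph $G=(V,E)$ we are given a noisy measurement of the line through $x_i$ and $x_j$, with no length and no orientation. For $d=3$, recovering the locations up to translation and signed scale is the camera location step of structure from motion. Least squares solvers for this step tend to put almost all cameras at a few points. \"Ozye\c{s}il, Singer and Basri~\cite{OSB} prevented this by requiring every edge to have length at least $1$, and replaced the resulting non-convex program by a semidefinite relaxation (SDR). When the SDR returns a rank-$1$ matrix, it has solved the non-convex program and certified the solution. The relaxation is then called \emph{tight}.

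In the experiments of~\cite{OSB} the SDR was tight at low noise, and the quality of the relaxation declined gradually as the noise grew. The concluding section of that paper poses the problem of characterizing when the SDR is tight. We solve this problem for random formations.

\medskip
\noindent{\bf Tightness in Camera Motion Estimation:}
Tightness is well understood for synchronization problems. The relaxation of angular synchronization is tight for Gaussian noise up to order $\sqrt{n/\log n}$~\cite{BBS,ZB}, and that of pose synchronization is tight at low noise~\cite{SESync}. More generally, under regularity conditions, relaxations of quadratic programs stay tight near a noiseless instance~\cite{CAPT}. These results concern equality constraints. The constraints of~\cite{OSB} are inequalities, and the noise decides which of them are active.

Later work on locations has mostly used signed directions. It proves exact recovery in the presence of outliers, for convex programs with no rank constraint to relax~\cite{LUD,HLV,LSZ} or for cycle-based methods~\cite{CycleSync}. The survey~\cite{Survey} lists the SDR as the first certifiable formulation of the location step. The theory in~\cite{OSB} gives exact recovery without noise and an error bound with noise. We know of no earlier result that locates the noise level at which this SDR stops being tight.

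\medskip
\noindent{\bf Main Contributions and Broader Context:}
We work with Gaussian locations, Gaussian line noise of size $\sigma$ without outliers, and an Erd\H{o}s--R\'enyi graph of average degree $np\ge n^{1/(2d)+\delta}$.
\begin{enumerate}
\item[(i)] We find the probability of tightness up to $o(1)$, uniformly over all $\sigma>0$ (Theorem~\ref{thm:main}). In $\R^3$ it is $\exp(-c(\sigma/\sigma_*)^{12/5})+o(1)$, with $\sigma_*=n^{-5/12}(np)^{-1/3}$. Thus the threshold is coarse, and it decreases when cameras or measurements are added.
\item[(ii)] We identify the obstruction. At the threshold, tightness fails, with high probability, exactly when three nearby locations form a \emph{frustrated} triple (\S\ref{sec:local}). The number of such triples is asymptotically Poisson.
\item[(iii)] We show that a small shared slack in the repulsion constraints keeps the relaxation tight up to noise of order $1/\sqrt{\log n}$ (Theorem~\ref{thm:soft}). The criterion behind this holds for every graph (Proposition~\ref{prop:soft}).
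\end{enumerate}

Some ingredients are classical. A problem with one quadratic constraint has no duality gap, and its degenerate case is the ``hard case'' of trust region methods~\cite{MS}. Two constraints can create a gap~\cite{AZ}. Counts of small clusters are standard for random geometric graphs~\cite{Penrose}. The main difficulty here lies elsewhere. At the threshold some isolated constraints are within $n^{-1/2}$ of the hard case, and the other constraints can disturb them by a comparable amount. We handle this by moving one location while all other data are frozen, in the spirit of leave-one-out arguments such as~\cite{ZB}.

\medskip
\noindent{\bf Organization of the Paper:}
In \S\ref{sec:tight} we state the main theorem and analyze the two- and three-point problems that determine its constants. In \S\ref{sec:soft} we study the relaxation with slack, and \S\ref{sec:concl} concludes. Appendices~\ref{app:est} and~\ref{app:struct} collect estimates for random formations and for optimal solutions. Appendix~\ref{app:main} proves the main theorem.

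\medskip
\noindent{\bf Notation:}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are in increasing order. A matrix $Z$ with $dn$ rows has blocks $Z_i$ of $d$ rows. We put $Z_{ij}=Z_i-Z_j$ for such matrices and vectors, and $Z_e=B_eZ=Z_{ij}$ for an edge $e=ij$ with $i<j$. For a $dn\times dn$ matrix $X$, the symbol $X_{ij}$ denotes instead its $d\times d$ block, and $\|X\|_\infty=\max_i\sum_j\|X_{ij}\|$. The graph $G$ has $m$ edges, adjacency matrix $A_G$ and Laplacian $L_G$, and $L_w$ is the Laplacian with edge weights $w$. We write $Q(z)=I_d-zz^T/|z|^2$, and $\varphi$ is the standard Gaussian density on $\R^d$. Constants $c,C>0$ depend only on $d$ and $\delta$. Both $X\lesssim Y$ and $X=\tO(Y)$ mean that the size of $X$ is at most $(\log n)^CY$. ``W.h.p.''\ means with probability $1-o(1)$.

\section{Tightness of the SDR}\label{sec:tight}
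\subsection{The Relaxation}
Let $Q_e$ be the projection onto the orthogonal complement of the line measured on $e$. Put
\[
L=\sum_{e\in E}B_e^TQ_eB_e,\qquad C^e=B_e^TB_e,\qquad \cW=\Big\{t\in\R^{dn}:\sum_it_i=0\Big\}.
\]
The non-convex program of~\cite{OSB} minimizes $t^TLt$ over $t\in\cW$ subject to $|t_e|\ge1$ for all $e\in E$. Its SDR is
\begin{equation}\label{eq:sdr}
\text{minimize }\ \tr(LT)\quad\text{subject to}\quad \tr(C^eT)\ge1\ \ (e\in E),\quad T\succeq0,\quad \operatorname{range}T\subseteq\cW.
\end{equation}
This program is strictly feasible on $\cW$. So for every solution $T$ there are multipliers $w_e\ge0$ such that, with $C_w=\sum_ew_eC^e=L_w\otimes I_d$,
\begin{equation}\label{eq:kkt}
L-C_w\succeq0,\qquad (L-C_w)T=0,\qquad w_e\big(\tr(C^eT)-1\big)=0,\qquad \tr(LT)=\sum_ew_e .
\end{equation}
We call $(T,w)$ an \emph{optimal pair}, and we call $e$ \emph{active} if $w_e>0$.

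\subsection{The Tightness Threshold}
\noindent{\bf Random Formations and Noise Model:}
Fix $d\ge2$ and $\delta>0$. The locations $x_i$ are i.i.d.\ $N(0,I_d)$. Each pair is an edge with probability $p$, where
\[
\Delta:=np\ge n^{1/(2d)+\delta}.
\]
The measurements are $Q_e=Q(x_e/|x_e|+\sigma g_e)$, where $\sigma>0$ and the $g_e$ are i.i.d.\ $N(0,I_d)$. All these choices are independent. The locations and noise are those of the synthetic experiments in~\cite{OSB} with the outlier rate set to zero.

\begin{theorem}[Tightness Threshold]\label{thm:main}
Let $\sigma_*=n^{-(d+2)/(4d)}\Delta^{-1/d}$. There are constants $c_\wedge,c_\triangle\in(0,\infty)$, depending only on $d$ and given by~\eqref{eq:const}, such that in the model above
\begin{equation}\label{eq:main}
\Prob(\text{the SDR is tight})=\exp\Big(-\big[(1-p)c_\wedge+p\,c_\triangle\big]\,(\sigma/\sigma_*)^{4d/(d+2)}\Big)+o(1)
\end{equation}
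as $n\to\infty$, uniformly in $p$ and $\sigma$. This holds whether ``tight'' means that some solution of~\eqref{eq:sdr} has rank $1$, or that the solution is unique and has rank $1$.
\end{theorem}
\noindent\emph{Proof}. See Appendix~\ref{app:main}.

\medskip
The following heuristic explains the exponents. Scaling the true locations by $R$ costs about $R^2\sigma^2n\Delta$ and leaves about $n\Delta R^{-d}$ edges shorter than $1$. Pushing apart the ends of one such edge costs about $\Delta$. The two costs balance at the scale $R_0$, where about $N$ edges are short:
\begin{equation}\label{eq:N}
R_0=(\Delta/\sigma^2)^{1/(d+2)},\qquad N=n\Delta R_0^{-d}=n\sigma^2R_0^2,\qquad N^2/n=(\sigma/\sigma_*)^{4d/(d+2)}.
\end{equation}
About $N^2/n$ pairs of short edges share a vertex, and a fixed fraction of these pairs destroy tightness.

\begin{remark}
Near the threshold the loss of tightness is hard to see in the spectrum. For $\sigma$ of order $\sigma_*$, Lemma~\ref{lem:struct} shows that the ratio of the second largest to the largest eigenvalue of $T$ is $\tO(\sigma^2)$ w.h.p. At constant noise, by contrast, the non-convex optimum exceeds the SDR value by a factor of at least $c\min(\sigma^2,1)(\Delta/\log n)^{2/d}$ w.h.p.\ (\S\ref{sec:large}).
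\end{remark}

\subsection{Local Problems}\label{sec:local}
A location near $x$ is held in place by its measurements with stiffness about $\Delta K(x)$, where $K(x)=\E\,Q(x-X)$ and $X\sim N(0,I_d)$. The function $K$ is Lipschitz and $\|K\|\le1$. For $x\ne0$ and $v=x/|x|$, symmetry gives
\[
K(x)=\kappa\,vv^T+\kappa'(I_d-vv^T),\qquad \kappa+(d-1)\kappa'=d-1,\qquad
\kappa=\E\frac{|X_\perp|^2}{(|x|-X_1)^2+|X_\perp|^2},
\]
where $X=(X_1,X_\perp)$. Given $X_\perp$, the last expression is a convolution of two even functions that strictly decrease on $[0,\infty)$. So $\kappa$ strictly decreases in $|x|$, starting from $1-1/d$. Consequently
\begin{equation}\label{eq:kappa}
\frac{c}{1+|x|^2}\le\kappa\le\frac d{|x|^2},\qquad \kappa<\kappa',\qquad \kappa'\ge\tfrac12,\qquad \kappa'\ge(1+c)\kappa\ \text{ if }|x|\ge1.
\end{equation}
The upper bound on $\kappa$ uses $Q(x-X)x=Q(x-X)X$.

Let $H$ be a connected graph on two or three vertices, let $K=K(x)$, and let $a_i\in\R^d$ be \emph{anchors}. The \emph{local problem} is
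\begin{equation}\label{eq:local}
\text{minimize }\ \mathcal E(Z)=\sum_i|K^{1/2}(Z_i-a_ie_1^T)|^2\quad\text{subject to}\quad |Z_{ij}|\ge1\ \ (ij\in H),
\end{equation}
over $Z_i\in\R^{d\times r}$ and all $r$. Here $e_1$ is the first basis vector of $\R^r$. Anchors matter only up to a common translation.

A \emph{$\chi$-pair} is a feasible $Z$ together with edge weights $\omega\ge0$ such that $\omega_{ij}=0$ unless $|Z_{ij}|=1$, and
\[
\Big|K(Z_i-a_ie_1^T)-\sum_j\omega_{ij}Z_{ij}\Big|\le\chi\ \text{ for all }i,\qquad \lambda_{\max}(L_\omega)\le\kappa+\chi .
\]
Problem~\eqref{eq:local} is a strictly feasible, coercive semidefinite program in $(Ze_1,ZZ^T)$. The $0$-pairs are its primal--dual solutions, so they exist. A pair is \emph{flat} if only the first column of $Z$ is nonzero. A $0$-pair is \emph{saturated} if $\lambda_{\max}(L_\omega)=\kappa$. If it is not saturated, then $S_\omega=I\otimes K-L_\omega\otimes I_d$ is invertible, and the pair is flat.

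Moving each anchor by at most $\chi'$ turns a $\chi$-pair into a $(\chi+\chi')$-pair. Since $\sum_j\omega_{ij}\le\kappa+\chi$, every $\chi$-pair satisfies
\begin{equation}\label{eq:disp}
|Z_i-a_ie_1^T|\le1+2\chi/\kappa .
\end{equation}
Expanding the Lagrangian at a $\chi$-pair gives, for every $\tilde Z$ (padding with zero columns),
\begin{equation}\label{eq:lagr}
\mathcal E(\tilde Z)-\mathcal E(Z)=\ip{\tilde Z-Z}{S_\omega(\tilde Z-Z)}+\sum_e\omega_e(|\tilde Z_e|^2-1)+O(\chi|\tilde Z-Z|).
\end{equation}
For three vertices, call the parameter $(x,a)$ \emph{frustrated} if there is no flat $0$-pair, and \emph{stable} if there is no saturated $0$-pair. Denote these two disjoint sets by $\cN_H$ and $\cT_H$.

\begin{lemma}[Local Problems]\label{lem:local}\leavevmode
\begin{enumerate}
\item[(a)] Let $H$ be an edge, $b=a_1-a_2$, and $0<\theta\le\min(1,|\ip bv|)$. All $0$-pairs are flat and have the same force $f(x,b)=\omega_{12}Z_{12}e_1$. If $\chi\le\kappa\theta/10$, every $\chi$-pair satisfies
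\[
\lambda_{\max}(L_\omega)\le\kappa(1-\theta/2),\qquad |\omega_{12}Z_{12}-f(x,b)e_1^T|\le C\chi/(\kappa\theta).
\]
Moreover $|f|\le1/2$, $f=0$ if $|b|\ge1$, and $\ip bf>0$ if $|b|<1$.
\item[(b)] Let $H$ have three vertices. Then $\cN_H$ and $\cT_H$ are open, and their union has full measure. On a compact subset of $\cN_H$ there is no flat $\chi$-pair for small $\chi$. On a compact subset of $\cT_H$, every $\chi$-pair has $\lambda_{\max}(L_\omega)\le\kappa-\chi$ for small $\chi$. Almost every point of $\cN_H$ has two edges with $|a_{ij}|\le3$.
\item[(c)] There is $c_0>0$ with the following property. If $H$ contains the edges $12$ and $23$, $|x|\ge1$, and the anchors are within $c_0\kappa$ of $(-v/2,\,0,\,v/2)$, then there is no flat $c_0\kappa$-pair.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $z=Z_{12}$ and $\omega=\omega_{12}$, so that $\lambda_{\max}(L_\omega)=2\omega$ and
\begin{equation}\label{eq:edge}
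|(K-2\omega)z-Kbe_1^T|\le2\chi .
\end{equation}
If $\omega>0$ then $|z|=1$, and the $v$-component of the first column gives $|\kappa-2\omega|\ge\kappa\theta-2\chi$. As $\kappa-2\omega\ge-\chi$, this proves the first bound. In particular $0$-pairs are flat.

Let $(z^\circ,\omega^\circ)$ come from a $0$-pair. We have
\[
2\ip{\omega z-\omega^\circ z^\circ}{z-z^\circ}=(\omega+\omega^\circ)|z-z^\circ|^2+(\omega-\omega^\circ)(|z|^2-|z^\circ|^2),
\]
and the last term is nonpositive by feasibility and complementarity. Subtracting the two versions of~\eqref{eq:edge} therefore gives $\frac12\kappa\theta|z-z^\circ|^2\le2\chi|z-z^\circ|$. Together with~\eqref{eq:edge}, this proves the bound on the force and its uniqueness.

Clearly $|f|\le\omega^\circ\le1/2$. If $|b|\ge1$, the anchors themselves form a $0$-pair with $\omega=0$. If $|b|<1$, then $\omega^\circ>0$, and $\ip bf=\omega^\circ t^T(I-2\omega^\circ K^{-1})t>0$ with $t=z^\circ e_1$.

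(b) After a rotation of the columns that fixes $e_1$, we may take $r=3d+1$. By~\eqref{eq:disp}, $\chi$-pairs with $\chi\to0$ and convergent parameters have a subsequence converging to a $0$-pair. This gives openness and the two statements about compact sets.

Outside $\cN_H\cup\cT_H$ there are a flat optimum $te_1^T$ and a saturated $0$-pair $(Z,\omega)$. By~\eqref{eq:lagr}, $(te_1^T,\omega)$ is also a $0$-pair, so $a_i=t_i-K^{-1}\sum_j\omega_{ij}t_{ij}$. Fix $x$ and the support of $\omega$, of size $k\ge1$. Then $t$ ranges over a semialgebraic set of dimension at most $3d-k$, and $\omega$ over one of dimension $k-1$. The resulting anchors form a null set in $\R^{3d}$.

Finally, by~\eqref{eq:disp} an edge with $|a_{ij}|>3$ has $\omega_{ij}=0$ in every $0$-pair. If at most one edge remains, the pair is flat for almost every parameter, by (a).

(c) It suffices to treat the exact anchors and $\chi=2c_0\kappa$. Put $h=\sqrt7/12$. Direct substitution shows that
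\[
Z_1^\circ=v\,(-\tfrac34,\ h),\quad Z_2^\circ=v\,(0,\,-2h),\quad Z_3^\circ=v\,(\tfrac34,\ h),\qquad \omega^\circ_{12}=\omega^\circ_{23}=\kappa/3,\quad\omega^\circ_{13}=0
\]
is a $0$-pair. By~\eqref{eq:kappa}, $S_{\omega^\circ}$ vanishes on $z_0=(1,-2,1)\otimes v$ and is at least $c\kappa$ on $z_0^\perp$.

Suppose $(te_1^T,\omega)$ is a flat $\chi$-pair. Then $t$ is bounded by~\eqref{eq:disp}. Applying~\eqref{eq:lagr} at this pair gives $\mathcal E(te_1^T)-\mathcal E(Z^\circ)\le C\chi$. Applying it at $Z^\circ$ gives
\[
\mathcal E(te_1^T)-\mathcal E(Z^\circ)\ge c\kappa\big[\operatorname{dist}(t-Z^\circ e_1,\R z_0)^2+(|t_{12}|^2-1)+(|t_{23}|^2-1)\big].
\]
The three terms in the bracket are nonnegative. They could all vanish only if $|3s-\frac34|=|3s+\frac34|=1$ for some real $s$, which is impossible. By compactness the bracket is at least a positive constant. This is a contradiction for small $c_0$.
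\end{proof}

We can now give the constants. Let $|\cN_H(x)|$ be the Lebesgue measure of the set of $(a_2,a_3)$ for which $(x,(0,a_2,a_3))$ is frustrated. Write $\wedge$ for the path and $\triangle$ for the triangle, and put
\begin{equation}\label{eq:const}
\begin{gathered}
\alpha^{d+2}=\frac1{2d(d-1)}\iint\varphi(x)^2\ip b{f(x,b)}\,db\,dx,\\
c_\wedge=\frac{1}{2\alpha^{2d}}\int\varphi(x)^3|\cN_\wedge(x)|\,dx,\qquad
c_\triangle=\frac{1}{6\alpha^{2d}}\int\varphi(x)^3|\cN_\triangle(x)|\,dx .
\end{gathered}
\end{equation}
All three numbers are positive and finite by Lemma~\ref{lem:local}.

\section{Repulsion with Slack}\label{sec:soft}
A frustrated triple needs multipliers of order $\Delta$. A small shared slack keeps all multipliers far below this size. For $0<q\le1/4$, let $\val(q)$ be the value of the program
\begin{equation}\label{eq:soft}
\begin{aligned}
\text{minimize }\ &\tr(LT)\\
\text{subject to }\ &\tr(C^eT)+s_e\ge1,\quad s_e\ge0,\quad \sum_es_e\le qm,\quad T\succeq0,\quad\operatorname{range}T\subseteq\cW .
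\end{aligned}
\end{equation}
A feasible $T=tt^T$ still has $|t_e|^2\ge1/2$ on all but $2qm$ edges.

\begin{proposition}[Deterministic Criterion]\label{prop:soft}
For any graph and any measurements, if $2\lambda_n(L_G)\val(q/2)<qm\,\lambda_{d+2}(L)$, then every solution $T$ of~\eqref{eq:soft} has rank $1$.
\end{proposition}
\begin{proof}
We use the standard corank argument for dual certificates (as in~\cite{BBS}). The dual maximizes $\sum_ew_e-\mu qm$ subject to $0\le w_e\le\mu$ and $L\succeq C_w$. By strict feasibility it has an optimum $(w,\mu)$ of value $\val(q)$. This point is also dual feasible for $q/2$, so $\val(q/2)\ge\val(q)+\mu qm/2\ge\mu qm/2$. Hence $\|C_w\|\le\mu\lambda_n(L_G)<\lambda_{d+2}(L)$, and $L-C_w$ has nullity at most $1$ on $\cW$. Every solution is nonzero and satisfies $(L-C_w)T=0$.
\end{proof}

Let $\bar x\in\cW$ be the vector of centered true locations.

\begin{theorem}[Tightness with Slack]\label{thm:soft}
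In the model of Theorem~\ref{thm:main}, let $1/n\le q\le1/4$ and $\sigma^2\le cq^{1+2/d}/\log n$, with $c$ small enough. Then w.h.p.\ the optimal $T$ in~\eqref{eq:soft} is unique and of the form $tt^T$, and
\[
\sin^2\angle(t,\bar x)\le Cq^{-2/d}\sigma^2\log n .
\]
\end{theorem}
\begin{proof}
Take $R=Cq^{-1/d}$ with $C$ large. By Lemma~\ref{lem:count}(a,b), w.h.p.\ at most $qm/2$ edges have $R|x_e|<1$. So $R^2\bar x\bar x^T$ is feasible for $q/2$, and Lemma~\ref{lem:basic}(a) gives $\val(q/2)\le Cq^{-2/d}\sigma^2n\Delta$. Lemma~\ref{lem:basic}(a,b) also gives $\lambda_n(L_G)\le4\Delta$ and $\lambda_{d+2}(L)\ge c\Delta/\log n$. Thus Proposition~\ref{prop:soft} applies.

By Lemmas~\ref{lem:basic}(d) and~\ref{lem:green}(c), $L$ is positive definite on $\cW$. So a solution exists and has positive value. Any two solutions are proportional, because their average has rank $1$, and hence they are equal.

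Write $t=R'\bar x+t'$ with $t'\perp\bar x$. Feasibility gives $|t|^2\ge(1-q)m/\lambda_n(L_G)\ge cn$. Therefore
\[
\frac{c\Delta}{\log n}|t'|^2\le t'^TLt'\le2\val(q)+2R'^2\bar x^TL\bar x\le Cq^{-2/d}\sigma^2\Delta|t|^2. \qedhere
\]
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
For Gaussian locations and noise on Erd\H{o}s--R\'enyi graphs of degree at least $n^{1/(2d)+\delta}$, we determined the asymptotic probability that the SDR is tight at every noise level. Tightness is lost at polynomially small noise, because of a few triples of nearby cameras. Allowing slack removes this obstruction.

Our results do not cover sparser graphs, graphs with very uneven degrees, or outliers. The exponent $1/(2d)$ is needed in Lemma~\ref{lem:single} to exclude extremely short edges, and we expect that it can be lowered. We have not evaluated the constants~\eqref{eq:const} numerically.

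\appendix
\section{Estimates for Random Formations}\label{app:est}
Throughout the appendices,
\[
\zeta=\Delta^{-1/d},\qquad \beta=1/(2d^2),\qquad \eps=\min(\beta/4,\delta/2).
\]
Thus $\Delta^{-1/2}\le\zeta\le n^{-\beta}$. Let $Q^0_{ij}=Q(x_{ij})$. Let $\Pi$ be the orthogonal projection onto the span of the translations and $\bar x$. Its blocks are $I_d/n+\bar x_i\bar x_j^T/|\bar x|^2$. We will use the identities
\begin{equation}\label{eq:EQ}
\E[Q_e\mid x]=K\Big(\frac{x_e}{\sigma|x_e|}\Big),\qquad Q_ex_e=-\sigma|x_e|Q_eg_e .
\end{equation}

We use two inequalities from~\cite{Tropp} for independent symmetric $k\times k$ matrices $X_a$ with $\|X_a\|\le B$. If they are centered and $\|\sum\E X_a^2\|\le U$, then $\Prob(\|\sum X_a\|\ge t)\le2k\exp(-t^2/(2U+2Bt/3))$ (Bernstein). If they are positive semidefinite and $\sum\E X_a\succeq\mu I$, then $\sum X_a\succeq\mu I/2$ with probability at least $1-ke^{-\mu/(8B)}$ (Chernoff).

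\begin{lemma}\label{lem:basic}
For any $\sigma>0$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] All $|x_i|^2$ and $|g_e|^2$ are at most $C\log n$, all degrees are at most $2\Delta$, $m\ge n\Delta/3$, $\sum_i\bar x_i\bar x_i^T=n(I_d+o(1))$, and $\bar x^TL\bar x\le C\sigma^2n\Delta$.
\item[(b)] $L+\Delta\Pi\succeq(c\Delta/\log n)I$.
\item[(c)] Every $t\in\R^{dn}$ with $|t_e|\ge1$ on all edges has $|t|^2\ge cn(\Delta/\log n)^{2/d}$.
\item[(d)] If $\sigma>\zeta\log n$, then $L\succeq c\min(\sigma^2,1)\Delta I$ on $\cW$.
\item[(e)] For all $i$ and $s>0$, the ball of radius $s$ about $x_i$ contains $\tO(1+ns^d)$ locations, of which $\tO(1+\Delta s^d)$ are neighbors of $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (e) follow from scalar tail bounds, with a union bound over dyadic $s$ in (e). The last claim of (a) uses~\eqref{eq:EQ} and Chebyshev's inequality.

(b) Let $L^0$ be the matrix $L$ of the complete graph without noise, so $L^0\Pi=0$. Let $\Pi z=0$. We have $|Q^0_{ij}z_{ij}|=|x_{ij}\wedge z_{ij}|/|x_{ij}|$ and
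\[
x_{ij}\wedge z_{ij}=(\bar x_i\wedge z_i+\bar x_j\wedge z_j)-(\bar x_i\wedge z_j+\bar x_j\wedge z_i).
\]
The two brackets are orthogonal when summed over all $(i,j)$, since $\bar x$ and $z$ are centered. Expanding the second bracket and using $z\perp\bar x$ gives
\[
\sum_{i,j}|x_{ij}\wedge z_{ij}|^2\ge2\sum_{i,j}|\bar x_i\wedge z_j|^2+2\Big|\sum_i\bar x_iz_i^T\Big|^2\ge n|z|^2 .
\]
So $L^0\succeq(cn/\log n)(I-\Pi)$. By~\eqref{eq:EQ} and~\eqref{eq:kappa}, $\E[L\mid x]\succeq pL^0/2$. Bernstein's inequality gives $\|L-\E[L\mid x]\|\lesssim\sqrt\Delta$, and (b) follows.

(c) By a union bound, independent sets of $G$ have at most $C\log n/p$ vertices. The points $t_i$ in a cube of diameter $1/2$ form an independent set. So at most $n/2$ points lie in the ball of radius $c(\Delta/\log n)^{1/d}$ about $0$.

(d) By~\eqref{eq:EQ} and~\eqref{eq:kappa}, $\E[L\mid x]\succeq c\min(\sigma^2,1)\Delta I$ on $\cW$. Since $\sigma^2\Delta\ge\log^2n$, the Chernoff bound applies.
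\end{proof}

Let $D$ be the block diagonal part of $L$, with blocks $D_i$, and let $A=D-L$. Let $\bar A$ have blocks $pQ^0_{ij}$ off the diagonal and zero on it. Define
\[
\cG=(L+\Delta\Pi)^{-1},\qquad y=\Delta\cG\bar x=\bar x-\cG L\bar x,\qquad \Lambda=\bar x^TLy .
\]
Also put $P=(A_G+p\mathbf 1\mathbf 1^T)/\Delta$ and $M=\sum_{k=1}^{2d^2}P^k$. The matrix $M$ depends only on the graph. When all degrees are at most $2\Delta$, its row sums are at most $C$ and its entries $M_{ij}$ lie in $[1/n,C/\Delta]$.

\begin{lemma}\label{lem:green}
If $\sigma\le\zeta\log n$, the following hold w.h.p.\ for all $i,j$.
\begin{enumerate}
\item[(a)] $\|D_i-\Delta K(x_i)\|\lesssim\zeta\Delta$, \ $\|A-\bar A\|\lesssim\zeta\Delta$, and $|(L\bar x)_i|\lesssim\sigma\zeta\Delta$.
\item[(b)] $\|(\cG-D^{-1})_{ij}\|\lesssim M_{ij}/\Delta$ and $\|\cG\|_\infty\lesssim1/\Delta$.
\item[(c)] $|y_i-\bar x_i|\lesssim\sigma\zeta$ and $\Lambda=d(d-1)\sigma^2n\Delta\,(1+\tO(\zeta))$. Moreover $L$ is positive definite on $\cW$.
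\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\|Q_e-Q^0_e\|\lesssim\sigma\lesssim\zeta$. After replacing $Q_e$ by $Q_e^0$, the first two bounds follow from Bernstein's inequality, given $x_i$ and given $x$ respectively. Given $x$, the vector $(L\bar x)_i$ is a sum of independent terms. By~\eqref{eq:EQ}, each is present with probability $p$, is subgaussian at scale $\tO(\sigma)$, and has mean $\tO(p\sigma^2)$. So the sum is $\tO(\sigma\sqrt\Delta+\sigma^2\Delta)$.

(b) By (a) and~\eqref{eq:kappa}, $\|D^{-1}\|\lesssim1/\Delta$. Hence
\[
\cG_0:=\big(D-(A-\bar A)\big)^{-1}=\sum_{k\ge0}\big(D^{-1}(A-\bar A)\big)^kD^{-1}.
\]
For $1\le k\le2d^2$, the $(i,j)$ block of the $k$th term is $\tO((P^k)_{ij}/\Delta)$. The later terms have total norm $\tO(\zeta^{2d^2}/\Delta)=\tO(1/(n\Delta))$. So $\cG_0$ satisfies both bounds of (b).

Next, $\cG^{-1}=\cG_0^{-1}-U$, where $U=\bar A-\Delta\Pi$ has blocks $\tO(p)$. Thus
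\[
\cG=\cG_0+\cG_0U\cG_0+(\cG_0U)\,\cG\,(U\cG_0).
\]
The blocks of $\cG_0U$ are $\tO(1/n)$, so its block rows have norm $\tO(n^{-1/2})$. Also $\|\cG\|\lesssim1/\Delta$ by Lemma~\ref{lem:basic}(b). Both corrections therefore have blocks $\tO(1/(n\Delta))$.

(c) The first bound follows from (a) and (b). Next,
\[
\bar x^TL\bar x=(1+\tO(\sigma))\,\sigma^2\sum_e|x_e|^2|Q^0_eg_e|^2=d(d-1)\sigma^2n\Delta\,(1+\tO(\zeta))
\]
by Chebyshev's inequality, and $\bar x^TL\bar x-\Lambda=(L\bar x)^T\cG L\bar x\lesssim\sigma^2\zeta^2n\Delta$. Finally, if $z\in\cW$ and $Lz=0$, then $z=\Delta\cG\Pi z$ is a multiple of $y$. Since $\Lambda\ne0$, this forces $z=0$.
\end{proof}

Let $G(s)$ be the subgraph formed by the edges with $|x_e|\le s$, and let $V(s)$ be its set of non-isolated vertices.

\begin{lemma}\label{lem:count}
Let $s>0$.
\begin{enumerate}
\item[(a)] For $k\le5$, the expected number of $k$-vertex trees in $G(s)$ is at most $Cn(\Delta s^d)^{k-1}$.
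\item[(b)] Let $k\in\{2,3\}$. Let $X$ be a sum, over the $k$-vertex paths of $G(s)$, of weights in $[0,1]$ that depend only on the path and its locations. Then $\operatorname{Var}X\le C(1+\Delta s^d)^{k-1}\E X$.
\item[(c)] Given a graph $G$ with degrees at most $2\Delta$, with probability at least $1-n^{-2}$,
\[
\max_i\sum_{k\in V(s)}M_{ik}\lesssim1/\Delta+\Delta s^d .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\varphi$ is bounded, a given forest with $h$ edges has all its edges of length at most $s$ with probability at most $(Cs^d)^h$. This gives (a). For (b), disjoint paths are independent. Given one path, the expected number of paths of $G(s)$ that meet it is at most $C(1+\Delta s^d)^{k-1}$.

For (c), bound the sum by $\sum_{e\in E}\mu_e\mathbf 1[|x_e|\le s]$, where $\mu_{kl}=M_{ik}+M_{il}$. Here $\mu_e\le C/\Delta$ and $\sum_e\mu_e\le C\Delta$. Expand the $h$th moment over sequences of edges. The edges that bring a new vertex form a forest. Any other edge can be chosen in at most $4h^2$ ways. So the moment is at most $(C\Delta s^d+Ch^2/\Delta)^h$. Now take $h=\lceil3\log n\rceil$ and use Markov's inequality.
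\end{proof}

\section{Structure of Optimal Solutions}\label{app:struct}
In this appendix $\sigma\le\zeta\log n$, so that $R_0\sigma=(\Delta\sigma^d)^{1/(d+2)}\lesssim1$. By Lemma~\ref{lem:green}(c), w.h.p.\ the SDR has a solution, and its value is positive.

Let $(T,w)$ be an optimal pair. Write $T=ZZ^T$, and rotate the columns of $Z$ so that $\Pi Z=R\bar xe_1^T$ with $R\ge0$. We call $R$ the \emph{scale}. Put $Z'=Z-R\bar xe_1^T$ and $F=C_wZ$. By~\eqref{eq:kkt} we have $LZ=F$, and therefore
\begin{equation}\label{eq:rep}
Z=Rye_1^T+\cG F .
\end{equation}
The diagonal blocks of $L-C_w\succeq0$ give $\sum_jw_{ij}\le2\Delta$. Active edges have $|Z_e|=1$. Hence
\begin{equation}\label{eq:F}
|F_i|\le2\Delta,\qquad|(\cG F)_i|\lesssim1,\qquad R|y_e|\lesssim1\ \text{ for active }e .
\end{equation}
Substituting~\eqref{eq:rep} in $\bar x^TLZe_1=\bar x^TFe_1$ gives $R\Lambda=y^TFe_1$. Thus
\begin{equation}\label{eq:virial}
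R^2\Lambda=\sum_ew_e\ip{Ry_e}{Z_ee_1}.
\end{equation}
Set $\hat N=\max(N,n^{1/2-\eps})$ and $\hat R=(n\Delta/\hat N)^{1/d}\le R_0$.

\begin{lemma}\label{lem:struct}
W.h.p.\ every optimal pair satisfies the following.
\begin{enumerate}
\item[(a)] $\sum_ew_e\lesssim\Delta\hat N$ and $|Z'|^2\lesssim\hat N$. Active edges have $|x_e|\lesssim1/R+\sigma\zeta$.
\item[(b)] If $N\ge n^{1/2-\eps}$, then $R\lesssim R_0$ and $\max_i|Z'_i|\lesssim1$.
\item[(c)] If $N\le n^{1/2+\eps}$, then $R\gtrsim\hat R$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Markov's inequality, $|V(1/\hat R)|\lesssim\hat N$. Take $\hat R^2\bar x\bar x^T$, add $I_d$ to the diagonal block of each vertex of $V(1/\hat R)$, and compress to $\cW$. This matrix is feasible, and its cost is $\tO(\Delta\hat N)$. So $\sum_ew_e\lesssim\Delta\hat N$.

Now~\eqref{eq:F} and~\eqref{eq:virial} give $n\sigma^2R^2\lesssim\hat N$. By Lemma~\ref{lem:basic}(b),
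\[
\Delta|Z'|^2\lesssim\tr(Z'^TLZ')\le2\tr(LT)+2R^2\bar x^TL\bar x\lesssim\Delta\hat N .
\]
The bound on active edges follows from~\eqref{eq:F} and Lemma~\ref{lem:green}(c). If $\hat N=N$, then $R\lesssim R_0$ by~\eqref{eq:N}, and~\eqref{eq:rep} gives $|Z_i'|\lesssim1+R\sigma\zeta\lesssim1$.

For (c), let $\lambda$ be a large power of $\log n$. By Lemma~\ref{lem:count}(a,b), w.h.p.\ $G(\lambda/\hat R)$ has at least $c\lambda^d\hat N$ edges and only $o(\hat N)$ pairs of adjacent edges. So it contains a matching of size $c\lambda^d\hat N$. If $R\le\hat R/(2\lambda)$, feasibility forces $|Z'_e|\ge1/2$ on this matching. This contradicts (a).
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $N\ge n^{1/2-\eps}$ and $s\lesssim\zeta$. Assume the conclusions of Lemmas~\ref{lem:basic}, \ref{lem:green} and~\ref{lem:struct}, and of Lemma~\ref{lem:count}(c) for this $s$. Suppose all active edges lie in $G(s)$. Let $\mathcal C$ be a component of $G(s)$ with two or three vertices, let $K=K(x_j)$ for some $j\in\mathcal C$, and let $\omega=w/\Delta$.
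\begin{enumerate}
\item[(a)] On $\mathcal C$ we have $\lambda_{\max}(L_\omega)\le\kappa+\tO(\zeta)$, and $(Z,\omega)$ is a $\tO(\zeta+\Delta s^d)$-pair for the graph $G[\mathcal C]$ and the anchors $R\bar x_i$.
\item[(b)] Let $\xi$ be a multiple of a column of $Z$ other than the first, with $|\xi_e|\le1$ on all active edges. Then $|S_\omega\,\xi|_{\mathcal C}|\lesssim\zeta+\Delta s^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in\mathcal C$ we have $D_i/\Delta=K+\tO(\zeta)$. No active edge leaves $\mathcal C$. So the principal submatrix of $(L-C_w)/\Delta$ on $\mathcal C$ is $S_\omega+\tO(\zeta)$, which gives the eigenvalue bound. Since $F$ is supported on $V(s)$, \eqref{eq:rep} and Lemma~\ref{lem:green} give
\[
Z'_i=D_i^{-1}F_i+\tO(\zeta+\Delta s^d).
\]
Multiplying by $D_i/\Delta$ proves (a). Part (b) follows in the same way from $\xi=\cG C_w\xi$ and $|(C_w\xi)_i|\le2\Delta$.
\end{proof}

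\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
It suffices to prove~\eqref{eq:main} along every sequence $(p_n,\sigma_n)$, and we may pass to subsequences. By~\eqref{eq:N}, the target is $\exp(-[(1-p)c_\wedge+pc_\triangle]N^2/n)$. We go from large noise to small noise. Note that $N\le n$ if and only if $\sigma\le\zeta$. Below, $\lambda$ denotes a sufficiently large fixed power of $\log n$.

\subsection{Large Noise}\label{sec:large}
Let $\sigma>\zeta\log n$. The projection onto $\cW$, divided by $2d$, is feasible and costs at most $m\le n\Delta$. By Lemma~\ref{lem:basic}(c,d), every feasible rank-$1$ matrix costs at least
\[
c\min(\sigma^2,1)(\Delta/\log n)^{2/d}\,n\Delta\ge c\,n\Delta\log n .
\]
So w.h.p.\ no solution has rank $1$.

\subsection{Many Frustrated Triples}
Let $\sigma\le\zeta\log n$ and $N>n^{1/2+\eps}$. Suppose $T=tt^T$ is a solution, and take $Z=t$ and $Z'=t'$. Lemmas~\ref{lem:struct}(b) and~\ref{lem:basic}(c) give $1/\zeta\lesssim R\lesssim R_0$. Cover this range by a geometric grid of ratio $1+\log^{-2}n$, which has $\tO(1)$ points.

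For a grid point $\tilde R$ put $s=\lambda/\tilde R$ and $\rho=\Delta\tilde R^{-d}$. Then $s\lesssim\zeta$ and $n^{-1/2+\eps}\lesssim\rho\lesssim1$. Let
\[
\phi=\min(1,n^{-\eps}/\rho),\qquad r_0=\sqrt{1+2\log(1/\phi)} .
\]
On and near the shell $r_0\le|x|\le r_0+1/r_0$, the density $\varphi$ is of order $\phi$, and $\kappa\ge c/\log n$. Call a path $i,j,k$ of $G$ \emph{special} if $x_j$ lies in this shell and, with $v=x_j/|x_j|$,
\[
|\tilde Rx_{ij}+v/2|\le\log^{-2}n,\qquad|\tilde Rx_{kj}-v/2|\le\log^{-2}n .
\]
The expected number of special paths is $\gtrsim n\phi(\rho\phi)^2$. This is $\gtrsim n^{2\eps}$ if $\rho\le n^{-\eps}$, and $\gtrsim n^{1-3\eps}$ otherwise. Given a special path, its vertices fail to form a component of $G(s)$ with probability $\tO(\rho\phi)=\tO(n^{-\eps})$. By Lemma~\ref{lem:count}(b) and Markov's inequality, with probability $1-\tO(n^{-\eps})$ the number of special components is at least a constant times that expectation. So w.h.p.\ this bound and Lemma~\ref{lem:count}(c) hold at all grid points.

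Now let $\tilde R$ be the grid point nearest to $R$. By Lemma~\ref{lem:struct}(a), all active edges lie in $G(s)$. If $\rho\le n^{-\eps}$, Lemma~\ref{lem:loc} gives a flat $\tO(n^{-\eps})$-pair on any special component. This contradicts Lemma~\ref{lem:local}(c).

If $\rho>n^{-\eps}$, we use $Lt=F$ directly. For $i$ in a special component with center $j$, and $K=K(x_j)$, it reads
\[
F_i/\Delta=Kt'_i-(\bar At')_i/\Delta-((A-\bar A)t')_i/\Delta+\tO(\zeta).
\]
Since $|(A-\bar A)t'|^2\lesssim\zeta^2\Delta^2n$, the third term exceeds $\sqrt\zeta$ at only $\tO(\zeta n)=\tO(n^{1-4\eps})$ vertices. Choose a special component that avoids them. On this component, Lemma~\ref{lem:basic}(e) gives
\[
|(\bar At')_i-(\bar At')_j|\lesssim p\sum_k\min(1,s/|x_{jk}|)\lesssim p(1+ns)\lesssim\zeta\Delta .
\]
Up to $\tO(\zeta)$, the second term is therefore a common translation of the anchors. With the eigenvalue bound in Lemma~\ref{lem:loc}(a), we obtain a flat $\tO(\sqrt\zeta)$-pair. This again contradicts Lemma~\ref{lem:local}(c). So w.h.p.\ no solution has rank $1$.

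\subsection{The Scale near the Threshold}
\begin{lemma}\label{lem:scale}
Let $n^{1/2-\eps}\le N\le n^{1/2+\eps}$. Put $R_*=\alpha R_0$ and $G_*=G(4/R_*)$. W.h.p.\ all components of $G_*$ have at most three vertices, and every optimal pair satisfies the following.
\begin{enumerate}
\item[(a)] $R=R_*(1+\tO(n^{-\beta/2}))$, and all active edges lie in $G_*$.
\item[(b)] On each nontrivial component of $G_*$, $(Z,w/\Delta)$ is a $\tO(n^{-\beta/2})$-pair for the anchors $R_*x_i$, up to translation.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:struct}, $R_0\lesssim R\lesssim R_0$, and all active edges lie in $G(s)$ with $s=\lambda/R_0\lesssim\zeta$. The expected number of $4$-vertex trees in $G(s)$ is $\tO(N^3/n^2)=o(1)$. So its components have at most three vertices. By Lemma~\ref{lem:loc}, each nontrivial one carries a $\tO(n^{-\beta})$-pair with anchors $Rx_i$.

Let $\psi(x,b)=\ip b{f(x,b)}$. This function takes values in $[0,1]$ and vanishes for $|b|\ge1$. Cover the range of $R$ by a geometric grid of ratio $1+n^{-\beta}$. At a grid point $\tilde R$, we compute the mean by the substitution $b=\tilde Rx_e$ and bound the variance by Lemma~\ref{lem:count}(b). This gives
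\begin{equation}\label{eq:lln}
\sum_{e=ij\in E}\psi(x_i,\tilde Rx_e)=d(d-1)\alpha^{d+2}(R_0/\tilde R)^dN+\tO(Nn^{-\beta})
\end{equation}
with probability $1-\tO(n^{2\beta}/N)$. Since $3\beta+\eps<1/2$, w.h.p.\ \eqref{eq:lln} holds at all grid points. Let $\tilde R$ be the one nearest to $R$.

By Markov's inequality, $G(s)$ has $\tO(N)$ edges. Only $\tO(Nn^{-\beta/2})$ of its edges $e=ij$ lie in a component with three vertices or have $|\ip{R_0x_e}{x_i/|x_i|}|<n^{-\beta/2}$. For these edges, both sides of the next equation are $\tO(1)$. For all other edges of $G(s)$, Lemmas~\ref{lem:local}(a) and~\ref{lem:green}(c) give
\[
(w_e/\Delta)\ip{Ry_e}{Z_ee_1}=\psi(x_i,\tilde Rx_e)+\tO(n^{-\beta/2}).
\]
Insert this and~\eqref{eq:lln} in~\eqref{eq:virial}, and divide by $d(d-1)\Delta N$. We obtain
\[
(R/R_0)^2=\alpha^{d+2}(R_0/R)^d+\tO(n^{-\beta/2}),
\]
which gives the estimate for $R$. By~\eqref{eq:disp}, active edges have $R|x_e|\le3+o(1)$, so they lie in $G_*$. Part (b) follows from Lemma~\ref{lem:loc}, applied to $G_*$.
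\end{proof}

The \emph{parameter} of a triple $i<j<k$ is $(x_i,(0,R_*x_{ji},R_*x_{ki}))$, taken with the graph that $G$ induces on the triple.

\subsection{Isolated Constraints}
We next show that isolated constraints do not raise the rank.

\begin{lemma}\label{lem:single}\leavevmode
\begin{enumerate}
\item[(I)] If $N<n^{1/2-\eps}$, then w.h.p.\ every solution has rank $1$.
\item[(II)] Let $n^{1/2-\eps}\le N=O(\sqrt n)$, and fix compact subsets of the sets $\cT_H$. The probability that all three-vertex components of $G_*$ have parameters in these subsets, and yet some solution has rank at least $2$, is $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (II) put $\theta=n^{-\beta/4}$. In case (I) put $\theta=1$, $R_*=\hat R$ and $G_*=G(\lambda/\hat R)$. In case (I), Lemma~\ref{lem:struct} gives $R\gtrsim R_*$ and places all active edges in $G_*$. Moreover $G_*$ is then a matching w.h.p., because $\hat N^2/n=n^{-2\eps}$. In both cases $1/R_*\lesssim\zeta$ and $R_*\sigma\lesssim1$.

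The expected number of edges with $R_*|x_e|<n^\eps/\Delta$ is $O(\hat Nn^{d\eps}\Delta^{-d})=O(n^{d(\eps-\delta)})$. So w.h.p.
\begin{equation}\label{eq:minlen}
R_*|x_e|\ge n^\eps/\Delta\quad\text{for all }e\in E .
\end{equation}

\emph{Step 1: the environment of an edge.}
Fix $e=ij\in E$, and delete the vertices $i$ and $j$ from $G_*$. In case (II), call a component of the remaining graph \emph{good} if it is a single edge $kl$, with $k<l$ and $|\ip{R_*x_{kl}}{x_k/|x_k|}|\ge\theta$. In case (I), no component is good.

Define $\Phi\in\R^{dn}$ by $\Phi_k=-\Phi_l=\Delta f(x_k,R_*x_{kl})$ on good components, and by zero elsewhere. Put $\vartheta_k=\theta$ on good components, $\vartheta_k=1$ at the other non-isolated vertices of the remaining graph, and $\vartheta_k=0$ elsewhere. Let
\[
\eta_e=\frac1n+\sum_k(M_{ik}+M_{jk})\,\vartheta_k .
\]
Neither $\Phi$ nor $\eta_e$ depends on $x_i$.

Condition on a graph $G$ with degrees at most $2\Delta$, so that $\eta_e=O(1)$. A vertex is non-isolated with probability $\tO(\hat N/n)$. In case (II), it is non-isolated and outside the good components with probability $O(\theta N/n+N^2/n^2)$. In both cases, therefore,
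\begin{equation}\label{eq:Eeta}
\E[\eta_e\mid G]\lesssim\theta\hat N/n .
\end{equation}
Finally, put $Y=B_e\cG B_e^T$ and $J=I_d-Y/\|Y\|$. The matrix $J$ is singular and $\|J\|\le1$. Also $\|Y\|\ge c/\Delta$, because $\|\cG^{-1}\|\le C\Delta$.

\emph{Step 2: a solution of higher rank makes some edge critical.}
Suppose that a solution has rank at least $2$. Let $\xi$ be a nonzero column of $Z$ other than the first. Since $\xi=\cG C_w\xi$, we can rescale $\xi$ so that the maximum of $|\xi_e|$ over active edges is $1$. Let $e=ij$ attain it.

In case (II), Lemmas~\ref{lem:scale}(b) and~\ref{lem:local}(b) bound $S_\omega$ below by a constant on each three-vertex component. By Lemma~\ref{lem:loc}(b), $\xi$ is $o(1)$ there. So in both cases $e$ is a component of $G_*$.

On good components, Lemma~\ref{lem:local}(a) applies with $\chi=\tO(\theta^2)$. It gives $\lambda_{\min}(S_\omega)\gtrsim\theta$, so $|\xi_k|\lesssim n^{-\beta}/\theta\le\theta$ by Lemma~\ref{lem:loc}(b). It also gives $F_ke_1=\Phi_k+\tO(\Delta\theta)$. Hence for all $k\ne i,j$,
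\[
|(C_w\xi)_k|\lesssim\Delta\vartheta_k,\qquad|F_ke_1-\Phi_k|\lesssim\Delta\vartheta_k .
\]
Apply $B_e$ to $\xi=\cG C_w\xi$ and to the first column of~\eqref{eq:rep}. By Lemma~\ref{lem:green}(b),
\[
(I-w_eY)\xi_e=\tO(\eta_e),\qquad(I-w_eY)Z_ee_1=Ry_e+B_e\cG\Phi+\tO(\eta_e).
\]
We have $w_eY\preceq I$, since $\cG^{-1}\succeq L\succeq w_eB_e^TB_e$. The first equation therefore gives $0\le1-w_e\|Y\|\lesssim\eta_e$. That is, $I-w_eY=J+\tO(\eta_e)$.

Multiply the second equation by $R_*/R$. In case (I), $R_*/R\lesssim1$ and $\Phi=0$. In case (II), $|R_*/R-1|\lesssim\theta$ and $|B_e\cG\Phi|\lesssim\eta_e/\theta$. So for a fixed power $\lambda'$ of $\log n$ there is a vector $u$ with $|u|\le\lambda'$ and
\begin{equation}\label{eq:crit}
|Ju-R_*y_e-B_e\cG\Phi|\le\lambda'\eta_e .
\end{equation}
By adding a vector of $\ker J$ to $u$, we may assume that $|u|=\lambda'$.

Call $e$ \emph{critical} if it is a component of $G_*$, if~\eqref{eq:crit} holds for some $u$ with $|u|=\lambda'$, and if~\eqref{eq:minlen} and the conclusions of Lemmas~\ref{lem:basic} and~\ref{lem:green} hold. This is a condition on the data alone. It remains to show that w.h.p.\ no edge is critical.

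\emph{Step 3: critical positions have small volume.}
Freeze the graph, the vectors $g$, and all locations except $x_i$. Take two values of $x_i$, at distance $h$ from each other, for which $e$ is critical. Write $\partial$ for the change in a quantity between them.

For a neighbor $k$ of $i$, the projection on the edge $ik$ changes by at most $Ch/|x_{ik}|$. Neighbors $k\ne j$ have $|x_{ik}|\ge1/R_*$, so Lemma~\ref{lem:basic}(e) bounds their total contribution by $\tO(h(\Delta+R_*))$. By~\eqref{eq:minlen}, the neighbor $j$ contributes $O(hR_*\Delta n^{-\eps})$. Also $\|\partial\Pi\|_\infty\lesssim h$. Thus $\|\partial(\cG^{-1})\|_\infty\lesssim hR_*\Delta n^{-\eps}$. The resolvent identity and Lemma~\ref{lem:green}(b) now give
\[
\|\partial\cG\|_\infty\lesssim hR_*n^{-\eps}/\Delta,\qquad\|\partial J\|+|\partial(B_e\cG\Phi)|\lesssim hR_*n^{-\eps}.
\]

Next, $y_e=x_e-B_e\cG L\bar x$. By~\eqref{eq:EQ}, an edge with difference vector $z$ and noise vector $g$ contributes $\pm\sigma|z|\,Q(z/|z|+\sigma g)g$ to $L\bar x$. As $\sigma|g|\le1/2$, this is a Lipschitz function of $z$ with constant $\tO(\sigma)$. So the blocks of $\partial(L\bar x)$ are $\tO(h\sigma\Delta)$. With Lemma~\ref{lem:green}(a),
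\[
|\partial(B_e\cG L\bar x)|\lesssim h\sigma+hR_*n^{-\eps}\sigma\zeta\lesssim hn^{-\eps}.
\]
Hence $|\partial y_e|=(1+o(1))h$. Subtracting the two versions of~\eqref{eq:crit} yields
\[
R_*h\le2|\partial u|+4\lambda'\eta_e .
\]

Divide the sphere $|u|=\lambda'$ into $\tO(\eta_e^{1-d})$ pieces of diameter at most $\eta_e$. The critical values of $x_i$ whose vector $u$ lies in a given piece form a set of diameter $\tO(\eta_e/R_*)$. So all critical values together have volume $\tO(\eta_eR_*^{-d})$.

The density of $x_i$ is bounded, and there are at most $n\Delta$ edges. By~\eqref{eq:Eeta}, the expected number of critical edges is
\[
\tO\big(n\Delta R_*^{-d}\cdot\theta\hat N/n\big)=\tO(\theta\hat N^2/n).
\]
This is $\tO(n^{-2\eps})$ in case (I) and $\tO(n^{-\beta/4})$ in case (II).
\end{proof}

\subsection{The Poisson Limit}
If every solution has rank $1$, the solution is unique, as in the proof of Theorem~\ref{thm:soft}. So Lemma~\ref{lem:single}(I) proves~\eqref{eq:main} for $N<n^{1/2-\eps}$. It remains to treat $n^{1/2-\eps}\le N\le n^{1/2+\eps}$.

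Let $X$ be the number of triples that induce a connected subgraph of $G$ and have a frustrated parameter. By Lemma~\ref{lem:local}(b), such triples are almost surely connected in $G_*$, so w.h.p.\ they are components of $G_*$. By dominated convergence,
\begin{align*}
\E X&=(1+o(1))\frac{n^3}{6R_*^{2d}}\int\varphi(x)^3\Big(3p^2(1-p)|\cN_\wedge(x)|+p^3|\cN_\triangle(x)|\Big)dx\\
&=(1+o(1))\big[(1-p)c_\wedge+pc_\triangle\big]\frac{N^2}n .
\end{align*}

We use the Poisson approximation of~\cite{AGG}. Suppose $X=\sum_aI_a$, where each indicator $I_a$ is independent of the family of indicators outside a neighborhood $\mathcal B_a\ni a$. Then the total variation distance between $X$ and a Poisson variable of the same mean is at most
\[
2\sum_a\sum_{b\in\mathcal B_a}\E I_a\,\E I_b+2\sum_a\sum_{b\in\mathcal B_a\setminus\{a\}}\E I_aI_b .
\]
Let two triples be neighbors if they intersect. The first sum is $O((\E X)^2/n)$. The second is $O(N^3/n^2)$ by Lemma~\ref{lem:count}(a), because two intersecting triples span a tree of $G_*$ on four or five vertices. Both are $o(1)$. So $\Prob(X=0)$ equals the right side of~\eqref{eq:main}.

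Suppose first that $N^2/n\to\infty$. Apply the same computation to fixed compact subsets of the sets $\cN_H$ that have positive measure. W.h.p.\ some component of $G_*$ has its parameter in one of them. By Lemmas~\ref{lem:scale}(b) and~\ref{lem:local}(b), no solution has rank $1$.

Suppose finally that $N=O(\sqrt n)$. The parameters of the three-vertex components of $G_*$ have bounded anchors, and their intensity is at most a constant times $\varphi(x)\,dx\,da$. Fix $\gamma>0$. By Lemma~\ref{lem:local}(b), there are compact subsets of the sets $\cN_H$ and $\cT_H$ that contain all these parameters with probability at least $1-\gamma$. Work on this event, and discard a further event of probability $o(1)$. If $X\ge1$, no solution has rank $1$, by Lemmas~\ref{lem:scale}(b) and~\ref{lem:local}(b). If $X=0$, the solution is unique and has rank $1$, by Lemma~\ref{lem:single}(II). Since $\gamma$ is arbitrary, \eqref{eq:main} follows in both senses of tightness.\qed

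\end{document}
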